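\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}

\title{A Length-based Proof of Exponential Tracking with Discrete-time Control Contraction Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear process with a changing operating target needs a stability certificate that is independent of the target. Wei, McCloy and Bao obtained one from a uniformly bounded discrete-time control contraction metric, with feedback integrated along geodesics. This article proves their exponential tracking theorem, with the same rate and overshoot, from the chain rule and a comparison of two path lengths. The comparison path is taken from earlier work. The simplification is the removal of Riemannian energy, and with it the Cauchy--Schwarz inequality and the constant-speed property of geodesics. The result is global when the contraction inequality holds for all states and inputs. On restricted sets, the initial state and its target must be joined by a segment in the state set, and the inequality must hold along the state--input paths used by the controller. An example shows that the last requirement cannot be dropped.
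\end{abstract}

\begin{keyword}
discrete-time nonlinear systems \sep contraction theory \sep discrete-time control contraction metric (DCCM) \sep incremental stability
\end{keyword}
\end{frontmatter}

\section{Introduction}
The setpoints of a process plant move with its product grades, feedstock and energy prices. A Lyapunov function built for one operating point generally says little about the next. It is therefore useful to certify convergence to all feasible references at once, which is the role of incremental stability \cite{angeli}. Contraction theory \cite{lohmiller} derives this property from a matrix inequality on the differential dynamics. Manchester and Slotine \cite{manchester} made it a continuous-time design method by integrating a differential feedback along a path from the reference to the state. Wei, McCloy and Bao \cite[Theorem~2.2]{wei} stated the corresponding tracking theorem for discrete-time control contraction metrics (DCCMs).

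The proof in \cite{wei} estimates the Riemannian energy for an uncontrolled system, converts energy to length, and then transfers the conclusion to the controlled system. The most direct treatment of the controlled case known to us is that of de Jong and Lazar \cite[Theorem~1 and Corollary~1]{dejong2}, who build on earlier tube-based predictive control; see also \cite[Theorem~1 and Lemma~1]{dejong1}. They bound the energy of a propagated path along arbitrary curves. To recover the result for geodesic feedback, they use the Cauchy--Schwarz inequality and the constant speed of minimising geodesics. Both proofs need a conversion because they estimate energy, whereas the controller minimises length.

This article estimates length throughout, so that no conversion is needed. The ingredients are known. The input path and its forward image come from \cite{manchester}, where lengths are also shown to shrink in continuous time, and they appear in discrete time in \cite{dejong1,dejong2}. The length estimate for maps without inputs is \cite[Lemma~1]{pham}, following \cite{lohmiller}. We combine these ideas into a proof of a few lines that invokes none of the cited results. The gain over \cite{dejong2} is a shorter argument with fewer tools, and we claim no new geometric construction.

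Two points in the statement of \cite{wei} have to be made precise. The geodesic must run from the reference to the state, and the contraction inequality must cover the intermediate inputs generated along it. The conclusion can fail without either.

Section~\ref{sec:analysis} contains the theorem and its complete proof, followed by a disturbance bound. Section~\ref{sec:impl} considers restricted operating regions and inexact geodesics. Section~\ref{sec:examples} gives examples that explain the hypotheses, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} The Euclidean norm is $|\cdot|$, a prime denotes differentiation in the path parameter $s$, and symmetric matrices are ordered as quadratic forms. The sampling period is $\Delta_t>0$, and $0^0=1$.

\section{Discrete-time Path Length based Convergence Analysis}\label{sec:analysis}
We first express the DCCM condition as an inequality between norms, and then integrate it.

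\subsection{Discrete-time Contraction and Geodesic Feedback}
Consider the control affine system
\begin{equation}\label{eq:sys}
x_{k+1}=h(x_k,u_k):=f(x_k)+g(x_k)u_k,
\end{equation}
with state set $\mathcal X\subseteq\mathbb R^n$ and input set $\mathcal U\subseteq\mathbb R^m$, where $f$ and $g$ are continuously differentiable on an open set containing $\mathcal X$. In \cite{wei}, $\mathcal X$ is identified with $\mathbb R^n$. Let $K(x)\in\mathbb R^{m\times n}$ and $M(x)=M(x)^\top\in\mathbb R^{n\times n}$ be continuous on $\mathcal X$, with
\begin{equation}\label{eq:bounds}
\alpha_1I\le M(x)\le\alpha_2I\qquad\text{for all }x\in\mathcal X,
\end{equation}
where $0<\alpha_1\le\alpha_2$. Write $|\delta|_x:=\sqrt{\delta^\top M(x)\delta}$. Under the differential feedback $\delta_u=K(x)\delta_x$, the differential dynamics are
\begin{equation}\label{eq:diff}
\delta_{x_{k+1}}=F(x_k,u_k)\delta_{x_k},\qquad
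F:=A+BK,\quad A:=\frac{\partial h}{\partial x},\quad B:=\frac{\partial h}{\partial u}.
\end{equation}

\begin{definition}\label{def:region}
Fix $0<\beta\le1$ and put $\rho:=\sqrt{1-\beta}$. The \emph{contraction region} $\mathcal C$ consists of the pairs $(x,u)\in\mathcal X\times\mathcal U$ for which $h(x,u)\in\mathcal X$ and
\begin{equation}\label{eq:dccm}
F(x,u)^\top M(h(x,u))F(x,u)\le(1-\beta)M(x).
\end{equation}
\end{definition}

The strict inequality assumed in \cite{wei} implies \eqref{eq:dccm}. In terms of norms, \eqref{eq:dccm} reads
\begin{equation}\label{eq:norm}
|F(x,u)\delta|_{h(x,u)}\le\rho\,|\delta|_x\qquad\text{for all }\delta\in\mathbb R^n.
\end{equation}

A \emph{path} is a continuous, piecewise $C^1$ map $c:[0,1]\to\mathcal X$, and its length is
\[
\ell(c):=\int_0^1|c'(s)|_{c(s)}\,ds.
\]
As in \cite{wei}, a \emph{geodesic} is a path of least length between its endpoints. It need not be unique, and any parameterisation is allowed.

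A reference $(x_k^*,u_k^*)_{k\ge0}$ in $\mathcal X\times\mathcal U$ is \emph{feasible} if it satisfies \eqref{eq:sys}. At time $k$, the controller selects a geodesic $\gamma_k$ with $\gamma_k(0)=x_k^*$ and $\gamma_k(1)=x_k$, and applies
\begin{equation}\label{eq:control}
u_k=v_k(1),\qquad\text{where}\quad
v_k(s):=u_k^*+\int_0^sK(\gamma_k(t))\gamma_k'(t)\,dt.
\end{equation}
The availability of these geodesics is part of the definition of the controller. It is guaranteed when $\mathcal X=\mathbb R^n$ and $M$ is smooth. Indeed, \eqref{eq:bounds} then makes the metric complete, and any two points of a connected complete Riemannian manifold are joined by a shortest path (Hopf--Rinow, \cite[Chapter~7]{docarmo}). The proof below uses only the minimality of $\gamma_k$.

\subsection{Exponential Tracking with a DCCM}

\begin{theorem}[{cf.\ \cite[Theorem~2.2]{wei}}]\label{thm:main}
Consider system \eqref{eq:sys} with a metric satisfying \eqref{eq:bounds}, a feasible reference and the controller \eqref{eq:control}. Suppose that $\mathcal X=\mathbb R^n$, $\mathcal U=\mathbb R^m$ and \eqref{eq:dccm} holds everywhere. More generally, suppose only that $\mathcal X$ contains the segment from $x_0^*$ to $x_0$ and that
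\begin{equation}\label{eq:along}
(\gamma_k(s),v_k(s))\in\mathcal C\qquad\text{for all }k\ge0,\ s\in[0,1].
\end{equation}
Then the closed loop is contracting, i.e., $V_k:=\delta_{x_k}^\top M(x_k)\delta_{x_k}$ satisfies $V_{k+1}-V_k\le-\beta V_k$ along \eqref{eq:diff}. Furthermore, for all $k\ge0$,
\begin{equation}\label{eq:result}
|x_k-x_k^*|\le R\rho^k|x_0-x_0^*|\le Re^{-\lambda k\Delta_t}|x_0-x_0^*|,
\end{equation}
where $R=\sqrt{\alpha_2/\alpha_1}$ and $\lambda=-\ln(1-\beta)/(2\Delta_t)$. If $\beta=1$, any $\lambda>0$ may be used.
\end{theorem}

\begin{proof}
The inequality for $V_k$ is the square of \eqref{eq:norm} at $(x_k,u_k)$. For \eqref{eq:result}, define
\[
c_0(s):=x_0^*+s(x_0-x_0^*),\qquad c_{k+1}(s):=h(\gamma_k(s),v_k(s)).
\]
The pair $(\gamma_k,v_k)$ runs in $\mathcal C$ from $(x_k^*,u_k^*)$ to $(x_k,u_k)$, so $c_{k+1}$ is a path from $x_{k+1}^*$ to $x_{k+1}$. Since $v_k'=K(\gamma_k)\gamma_k'$, the chain rule gives $c_{k+1}'=F(\gamma_k,v_k)\gamma_k'$ for all but finitely many $s$. Minimality of $\gamma_{k+1}$, followed by \eqref{eq:norm} under the integral sign, yields
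\begin{equation}\label{eq:step}
\ell(\gamma_{k+1})\le\ell(c_{k+1})\le\rho\,\ell(\gamma_k).
\end{equation}
Also, $\ell(\gamma_0)\le\ell(c_0)$ and $x_k-x_k^*=\int_0^1\gamma_k'\,ds$. Hence, by \eqref{eq:bounds},
\[
\sqrt{\alpha_1}\,|x_k-x_k^*|\le\ell(\gamma_k)\le\rho^k\ell(c_0)\le\rho^k\sqrt{\alpha_2}\,|x_0-x_0^*|.
\]
This is \eqref{eq:result}, because $\rho\le e^{-\lambda\Delta_t}$.
\end{proof}

For comparison, the proofs in \cite{wei,dejong1,dejong2} introduce the energy $E(c)=\int_0^1|c'|_c^2\,ds$. They then need a shortest path $\gamma$ to have no more energy than a competitor $c$, which rests on
\[
E(\gamma)=\ell(\gamma)^2\le\ell(c)^2\le E(c).
\]
The equality requires constant speed, and the last inequality is Cauchy--Schwarz. Taking the square root in \eqref{eq:norm}, before integrating, leaves only the middle inequality, which is the definition of $\gamma$. Note also that the proof never uses the affine form of $h$.

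\subsection{Bounded Disturbance Response}
The same comparison applies to the disturbed system
\[
x_{k+1}=h(x_k,u_k,\nu_k):=f(x_k)+g(x_k)u_k+g_\nu(x_k)\nu_k,
\]
where $g_\nu$ is continuously differentiable and $F$ is now formed from this $h$. Let the reference be feasible for a nominal disturbance $\nu_k^*$, and put $w_k:=\nu_k-\nu_k^*$.

\begin{proposition}\label{prop:dist}
Assume \eqref{eq:bounds}, let $x_0=x_0^*$, and apply \eqref{eq:control}. Suppose there is $b\ge0$ such that, at every point $(x,u,\nu)=(\gamma_k(s),v_k(s),\nu_k^*+sw_k)$, the successor $x^+=h(x,u,\nu)$ lies in $\mathcal X$ and
\begin{equation}\label{eq:disthyp}
|F\delta|_{x^+}\le\rho|\delta|_x,\qquad |g_\nu(x)w|_{x^+}\le b|w|\qquad\text{for all }\delta,w.
\end{equation}
Then, for all $N\ge0$ and $1\le p<\infty$,
\[
\Big(\sum_{k=0}^N|x_k-x_k^*|^p\Big)^{1/p}\le\frac{b}{\sqrt{\alpha_1}\,(1-\rho)}\Big(\sum_{k=0}^N|w_k|^p\Big)^{1/p}.
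\]
\end{proposition}

\begin{proof}
The path $s\mapsto h(\gamma_k(s),v_k(s),\nu_k^*+sw_k)$ joins $x_{k+1}^*$ to $x_{k+1}$ and has derivative $F\gamma_k'+g_\nu(\gamma_k)w_k$. Thus $\ell(\gamma_{k+1})\le\rho\,\ell(\gamma_k)+b|w_k|$. Let $L$ and $W$ be the $p$-norms of $(\ell(\gamma_k))_{k=0}^N$ and $(|w_k|)_{k=0}^N$. Since $\ell(\gamma_0)=0$, the triangle inequality gives $L\le\rho L+bW$. Finally, $\sqrt{\alpha_1}|x_k-x_k^*|\le\ell(\gamma_k)$.
\end{proof}

The dissipativity inequality of \cite[Theorem~2.4]{wei}, with a negative definite state weight, implies \eqref{eq:disthyp} wherever it holds. To see this, set $\delta_\nu=0$ and $\delta_x=0$ in turn, and let $b^2$ be the largest eigenvalue of the disturbance weight. The gain above differs from the one asserted there, about which we make no claim. Length recursions of this kind are familiar in tube-based control \cite{sasfi,dejong2}.

\section{Operating Regions and Controller Implementation}\label{sec:impl}
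This section records two consequences of \eqref{eq:step}. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Obtaining a Checkable Region Condition}
When \eqref{eq:dccm} is certified only on part of the space, \eqref{eq:along} can be verified in advance from a tube around the reference. Finer conditions, expressed through constraint functions, are given in \cite[Proposition~5]{sasfi} and \cite[Proposition~1]{dejong2}.

\begin{proposition}\label{prop:tube}
Consider \eqref{eq:sys} with \eqref{eq:bounds}, a feasible reference and the controller \eqref{eq:control}. Suppose that $|K(x)\delta|\le\kappa|\delta|_x$ for all $x\in\mathcal X$ and all $\delta$, and that for some $r>0$ and every $k\ge0$,
\[
\{(x,u)\in\mathcal X\times\mathbb R^m:\ \sqrt{\alpha_1}\,|x-x_k^*|\le r,\ |u-u_k^*|\le\kappa r\}\subseteq\mathcal C.
\]
If $\mathcal X$ contains the segment from $x_0^*$ to $x_0$ and $\sqrt{\alpha_2}\,|x_0-x_0^*|\le r$, then \eqref{eq:along} and \eqref{eq:result} hold.
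\end{proposition}

\begin{proof}
We have $\ell(\gamma_0)\le\ell(c_0)\le r$. If $\ell(\gamma_k)\le r$, integrating $\gamma_k'$ and $v_k'$ over $[0,s]$ gives $\sqrt{\alpha_1}|\gamma_k(s)-x_k^*|\le r$ and $|v_k(s)-u_k^*|\le\kappa r$. Hence \eqref{eq:along} holds at time $k$. So does \eqref{eq:step}, which gives $\ell(\gamma_{k+1})\le r$ and completes the induction.
\end{proof}

\subsection{Inexact Geodesics}

\begin{proposition}\label{prop:inexact}
In Theorem~\ref{thm:main}, replace each geodesic by a path $\gamma_k$ such that $\ell(\gamma_k)\le\theta\,\ell(c)$ for every path $c$ with the same endpoints, where $\theta\ge1$ is fixed. Keep the other hypotheses. Then
\[
|x_k-x_k^*|\le\theta R(\theta\rho)^k|x_0-x_0^*|.
\]
\end{proposition}

\begin{proof}
The same paths $c_k$ give $\ell(\gamma_0)\le\theta\,\ell(c_0)$ and $\ell(\gamma_{k+1})\le\theta\,\ell(c_{k+1})\le\theta\rho\,\ell(\gamma_k)$. Apply \eqref{eq:bounds} as before.
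\end{proof}

Tracking is therefore exponential if $\theta\rho<1$. For convex $\mathcal X$ and $\theta>1$, suitable paths exist by the definition of an infimum, with the constant path used when the endpoints agree. A different way of avoiding exact geodesics, by comparison with the propagated path, is developed in \cite{dejong2}.

\section{Illustrative Examples}\label{sec:examples}
In each example, $M=I$ and the reference is $x_k^*=0$, $u_k^*=0$.

\emph{Orientation.} Take $\mathcal X=\mathcal U=\mathbb R$, $h(x,u)=2x+u$ and $K=-2$, so that $F=0$. The controller \eqref{eq:control} gives $u_k=-2x_k$ and $x_1=0$. With the orientation printed in \cite{wei}, namely $\gamma_k(0)=x_k$ and $\gamma_k(1)=x_k^*$, the same formula gives $u_k=2x_k$ and $x_{k+1}=4x_k$. We have therefore used the orientation of \cite{manchester}.

\emph{Intermediate inputs.} Take $\mathcal X=\mathbb R$, $\mathcal U=[-1,1]$ and
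\[
h(x,u)=2x+\sin2x+\tfrac12u\cos x,\qquad K(x)=-8\cos x.
\]
Then
\[
F=2+2\cos2x-\tfrac12u\sin x-4\cos^2x=-\tfrac12u\sin x,
\]
so \eqref{eq:dccm} holds strictly on all of $\mathcal X\times\mathcal U$ with $\beta=1/2$. The controller is $u_k=-8\sin x_k$. From $x_0=\pi$, it produces $u_k=0\in\mathcal U$ and $x_k=2^k\pi$ for every $k$. The error diverges although the reference and all applied state--input pairs lie in $\mathcal C$. The reason is that $v_k(s)=-8\sin\gamma_k(s)$ leaves $\mathcal U$. Thus, for a restricted input set, the inequality on $\mathcal X\times\mathcal U$ alone does not imply tracking, and \eqref{eq:along} cannot simply be omitted.

\emph{Excess path length.} Take $\mathcal X=\mathbb R^2$, $\mathcal U=\mathbb R$, $0<\rho<1$ and $a\ge0$. For $x=(y,z)^\top$, let
\[
h(x,u)=\begin{bmatrix}u\\0\end{bmatrix},\qquad
K(x)=\frac{\rho\,\begin{bmatrix}1&a\cos y\end{bmatrix}}{\sqrt{1+a^2\cos^2y}}.
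\]
The matrix $F$ has operator norm $\rho$, so \eqref{eq:dccm} holds everywhere. The path $\gamma(s)=(\pi s,\,a\sin\pi s)^\top$ joins the origin to $x_0=(\pi,0)^\top$ and satisfies $K(\gamma)\gamma'=\rho|\gamma'|$. Its length is continuous in $a$, equals $\pi$ at $a=0$ and is unbounded, so we may choose $a$ with $\ell(\gamma)=\pi/\rho$. Feedback along this path gives $u_0=\pi$ and $x_1=x_0$, and repeating it keeps the error constant. Here $\theta=1/\rho$, so the convergence threshold $\theta\rho<1$ in Proposition~\ref{prop:inexact} is sharp.

\section{Conclusion}\label{sec:conclusion}
The tracking theorem of \cite{wei} was proved with its original constants, once the orientation of the geodesic and the range of the contraction inequality were made explicit. The dynamics carry the current geodesic and its input path to a path at most $\sqrt{1-\beta}$ times as long, and the next geodesic is no longer than that image. No energy estimate or special parameterisation is required.

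\begin{thebibliography}{9}
\bibitem{angeli} D.~Angeli, A Lyapunov approach to incremental stability properties, IEEE Trans. Automat. Control 47 (2002) 410--421.
\bibitem{lohmiller} W.~Lohmiller, J.-J.~E. Slotine, On contraction analysis for non-linear systems, Automatica 34 (1998) 683--696.
\bibitem{manchester} I.~R. Manchester, J.-J.~E. Slotine, Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design, IEEE Trans. Automat. Control 62 (2017) 3046--3053.
\bibitem{wei} L.~Wei, R.~McCloy, J.~Bao, Contraction analysis and control synthesis for discrete-time nonlinear processes, arXiv:2112.04699 (2021).
\bibitem{dejong2} T.~O. de Jong, M.~Lazar, A tight tube MPC framework via robust control contraction metrics without online geodesics, arXiv:2612.14738 (2026).
\bibitem{dejong1} T.~O. de Jong, M.~Lazar, Tube MPC for bilinear Koopman models using robust control contraction metrics, arXiv:2607.29538 (2026).
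\bibitem{pham} Q.-C. Pham, Analysis of discrete and hybrid stochastic systems by nonlinear contraction theory, arXiv:0804.0934 (2008).
\bibitem{docarmo} M.~P. do Carmo, Riemannian Geometry, Birkh\"auser, Boston, 1992.
\bibitem{sasfi} A.~Sasfi, M.~N. Zeilinger, J.~K\"ohler, Robust adaptive MPC using control contraction metrics, arXiv:2209.11713 (2022).
\end{thebibliography}

\end{document}
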